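# Limits of the Resonances Induced by Spike-Timing-Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring of excitatory neurons can learn to amplify a periodic stimulus through spike-timing-dependent plasticity. We determine how large this amplification can be in Aceituno's self-consistency equations. We assume that the symmetric part of the learning rule is nonnegative, and that the total incoming weight times the largest slope of the neurons is below one. For every monotone transfer function, the gain is then $O(m^{1/3})$ for a stimulus with $m$ peaks and $O(K^{2/7})$ for a stimulus of bandwidth $K$. In the linear regime it is $O(n^2)$ for a sum of $n$ sinusoids. All three exponents are sharp: in a fixed threshold-linear network with rate homeostasis, we construct stimuli for which learning from zero weights converges to gains of these orders. Finally, for linear neurons, an antisymmetric rule and weights that point to one side of the ring, the power gain is below three, and this constant is optimal.

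---

Aceituno [1] proposed that spike-timing-dependent plasticity (STDP) turns a ring of excitatory neurons into a resonator for the stimulus that drives it. He reduced the trained network to two self-consistency equations and studied two approximate solutions, a sinusoid and a narrow pulse. The simulated amplification of the sinusoid was small, which he attributed to the parameter values allowed by stability. He closed by suggesting solutions with several sinusoids or several peaks. We ask how much can be gained from other parameters and from such richer stimuli.

The sinusoid already shows the difficulty. Take linear neurons and an antisymmetric rule. The learned weight between neurons at phase difference $\theta$ is $\pi\rho[-\sin\theta]_+$, where $\rho<1$ is the total weight, and the network multiplies the amplitude of the stimulus by $(1+\pi^2\rho^2/16)^{-1/2}$. This is less than one. The same total weight, placed by hand near $\theta=0$, would give almost $1/(1-\rho)$. Amplification needs synapses between neurons whose correlation is near its maximum, whereas STDP puts synapses where the correlation is steep. A high gain therefore requires a correlation that oscillates many times while staying close to its maximum. We find the cost of arranging this, up to constant factors.

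Other work obtains resonance from ingredients absent here. Scarpetta, Li and Hertz [2] use excitatory–inhibitory oscillators whose plastic connections are switched off during learning. Kerr et al. [3] let STDP select axonal delays. Reich et al. [4] extend [1] to replay in a ring with delays, and compute signed weights when the input dominates the recurrent current. We keep both the feedback during learning and the sign constraint. We are not aware of earlier bounds over all stimuli for these equations, or of solutions with unbounded gain.

## 1 Models

Time and neuron phase live on the circle $\mathbb R/2\pi\mathbb Z$. Means $\langle F\rangle$, variances, norms $\|F\|_p$, measures $|E|$, convolutions and Fourier coefficients $\hat F_k$ refer to the uniform probability measure. We write $\check F(t)=F(-t)$ and $D_\theta F=F(\cdot+\theta)-F$, and $\delta$ is the unit mass at zero.

The stimulus $u$ is Lipschitz and nonconstant. The equations of [1] for the activity $x$ and the weight profile $w$ are

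$$x=f(u+w*x),\tag{1}$$

$$w=[\beta_SM+\beta_AM']_+,\qquad M=x*\check x.\tag{2}$$

Equation (2) is the differential Hebbian limit of a narrow STDP window (see also [5]). The positive part expresses that synapses are excitatory. It appears in Eqs. 10 and 21 of [1] but is dropped in the Fourier calculation there. We keep it throughout.

With $\beta_{S,A}=\kappa_{S,A}/\gamma(\langle x\rangle)$, where $\gamma$ is a homeostatic decay rate, (2) describes the equilibria of

$$\partial_sw=-\gamma(\langle x\rangle)\,w+\kappa_SM+\kappa_AM'.\tag{3}$$

Equation (3) is *clipped*: wherever $w=0$, its right side is replaced by its positive part.

The transfer function $f$ is nonnegative, nondecreasing and Lipschitz. We choose the unit of current so that its slope is at most one. The network is in the *linear regime* if $f$ has slope one on the range of $u+w*x$. It is *subcritical* if

$$\rho=\langle w\rangle<1.$$

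For linear neurons this is exactly the stability condition for the rates at fixed weights. In general it makes (1) a contraction in the supremum norm. The solution $x$ is then unique, and it is Lipschitz because $\|D_\theta x\|_\infty\le\|D_\theta u\|_\infty/(1-\rho)$.

The *gain* is

$$G=\sqrt{\operatorname{Var}x/\operatorname{Var}u}.$$

An untrained network, with $w=0$, has $G\le1$.

We say that $u$ has at most $m$ *peaks* if the circle splits into at most $2m$ arcs on which $u$ is monotone. Its *mean frequency* is

$$K(u)=\frac{\sum_k|k||\hat u_k|^2}{\operatorname{Var}u}.$$

This is at most its *bandwidth*, the highest frequency present in $u$.

## 2 Results

**Theorem 1.** *Consider a subcritical solution of (1)–(2) with $\beta_S\ge0$ and any real $\beta_A$. Suppose that $G\ge2400$, or that $\beta_S=0$ and $G\ge2$.*

*(a) In the linear regime, if $u$ is a constant plus $n$ sinusoids, then $G\le256\,n^2$.*

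*(b) For every $f$ as in Section 1, $G\le6\,K(u)^{2/7}$ and $K(x)\le3K(u)/G^2$.*

*(c) For every such $f$, if $u$ has at most $m$ peaks, then $G\le18\,m^{1/3}$.*

These bounds do not depend on the learning rates or on the homeostatic mechanism. The sign condition includes the regime $\beta_A\gg\beta_S>0$ of [1]. The next theorem shows that learning reaches all three orders.

**Theorem 2.** *Fix $\kappa_A>0$, $\kappa_S\ge0$, $\gamma(r)=\gamma_0r$ with $\gamma_0>0$, and a transfer function with $f(h)=h$ on an interval $[0,h_0]$, $h_0>0$. There is $c>0$ such that, for every large integer $L$, there are two positive stimuli:*

- *one with at most $L^6/c$ peaks;*
- *one equal to a constant plus at most $L/c$ sinusoids, with bandwidth at most $L^7/c$.*

*For each of them, the solution of (3) started from $w=0$ stays subcritical and in the linear regime, and converges in $L^2$ to a subcritical equilibrium with $G\ge cL^2$. This equilibrium also attracts all nonnegative weight profiles in an $L^2$ neighbourhood of itself.*

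For such a network, the supremum of the gain over subcritical equilibria therefore has the following orders.

| Restriction on the stimulus | Supremum of the gain |
|---|---|
| at most $n$ sinusoids, linear regime | $\Theta(n^2)$ |
| bandwidth, or mean frequency, at most $K$ | $\Theta(K^{2/7})$ |
| at most $m$ peaks | $\Theta(m^{1/3})$ |

If $\beta_S=0$ and $M$ has a single peak per period, all synapses point to one side of the ring. This happens when the activity is a sinusoid or a single symmetric pulse. In the linear regime we can then find the exact constant.

**Theorem 3.** *Consider a subcritical solution of (1)–(2) in the linear regime with $\beta_S=0$. If $w$ vanishes on $(0,\pi)$ or on $(-\pi,0)$, then $G^2<3$. There are such solutions with $G^2$ arbitrarily close to $3$.*

## 3 Derivation of the constraints on a high gain

In Sections 3–5 we assume the hypotheses of Theorem 1. Put

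$$\varepsilon=1/G,\qquad C=M-\langle x\rangle^2,\qquad \psi(\theta)=1-\frac{C(\theta)}{C(0)}=\frac{\|D_\theta x\|_2^2}{2\operatorname{Var}x}.$$

The function $\psi$ measures how differently two neurons at distance $\theta$ behave. It is even, $\psi(0)=0$, $\langle\psi\rangle=1$, and $\sqrt\psi$ is subadditive.

We first show that the weights must lie where $\psi$ is small. Let $h=u+w*x$ and $g=h-x$. Both $x=f(h)$ and $g=h-f(h)$ are nondecreasing functions of $h$. Hence

$$u=x-w*x+g,\qquad D_\theta x\cdot D_\theta g\ge0\quad\text{pointwise}.\tag{4}$$

Averaging over time and $\theta$ gives $\operatorname{Cov}(x,g)\ge0$. It follows that $\varepsilon C(0)\ge\operatorname{Cov}(x,u)\ge C(0)-\langle wC\rangle$, that is,

$$1-\rho+\langle w\psi\rangle\le\varepsilon.\tag{5}$$

Next, the sets $E_r=\{\psi\le r\}$ are small. We use the Raikov–Kneser inequality [6]: nonempty compact subsets of the circle satisfy $|X+Y|\ge\min(1,|X|+|Y|)$. Applying sumset inequalities to level sets of this kind is a standard device, as in Halász [7].

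The $j$-fold sumset of $E_r$ lies in $E_{j^2r}$. If $j^2r<1$, that set has measure less than one, because $\langle\psi\rangle=1$. So $j|E_r|\le|E_{j^2r}|$. Taking first $j=2$ and then the largest allowed $j$ gives

$$|E_{1/2}|\ge2|E_{1/8}|,\qquad |E_r|\le2\sqrt r.\tag{6}$$

The second bound is trivial for $r\ge1$.

We can now show that the symmetric part of the rule contributes little. Since $M\ge0$, we have

$$w=a+b,\qquad a=[\beta_AC']_+,\qquad 0\le b\le\beta_SM.$$

Since $M'$ is odd, $w+\check w\ge2\beta_SM$, so (5) gives $\beta_S\langle M\psi\rangle\le\varepsilon$.

Outside $E_{1/8}$ we have $M\le8M\psi$. Moreover $M(0)(1-\psi)\le M\le M(0)$, so $M\psi\ge M(0)/16$ on $E_{1/2}\setminus E_{1/8}$. By (6),

$$\langle M1_{E_{1/8}}\rangle\le M(0)\,|E_{1/2}\setminus E_{1/8}|\le16\langle M\psi\rangle.$$

Thus $\langle b\rangle\le\beta_S\langle M\rangle\le24\varepsilon$, and $b=0$ if $\beta_S=0$. Under either hypothesis of Theorem 1, (5) now gives

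$$\langle b\rangle\le\tfrac1{100},\qquad \langle a\rangle\ge\tfrac12.\tag{7}$$

Let $V=\|C'\|_1$. Because $a+\check a=|\beta_A||C'|$, equations (5) and (7) imply

$$\frac{\langle|C'|\psi\rangle}{V}=\frac{\langle a\psi\rangle}{\langle a\rangle}\le2\varepsilon.$$

This has two consequences. First, $\psi^2/2$ rises from $0$ to at least $1/2$ and returns within a period, so $\langle|C'|\psi\rangle\ge C(0)/2\pi$. Second, by Markov's inequality at least half of the mass of $|C'|$ lies in $E_{4\varepsilon}$, whose measure is at most $4\sqrt\varepsilon$. Since $C(0)=G^2\operatorname{Var}u$, we obtain

$$V\ge\frac{G^3}{4\pi}\operatorname{Var}u,\qquad \|C'\|_\infty\ge\frac{\sqrt G}{8}\,V.\tag{8}$$

It remains to bound $C'$ from above in terms of the stimulus.

## 4 Limit I: Sinusoids and Bandwidth

**Proof of Theorem 1(a).** In the linear regime, $\hat x_k=\hat u_k/(1-\hat w_k)$ for $k\ne0$. So $C'$ has at most $2n$ nonzero Fourier coefficients, each of modulus at most $V$. Hence $\|C'\|_\infty\le2nV$, and (8) gives $\sqrt G\le16n$. ∎

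For the bandwidth, the point is that the even and odd parts of $a$ have the same modulus. The even part amplifies and the odd part shifts phases. A suitable Fourier multiplier makes the second effect cancel the first.

**Proof of Theorem 1(b).** Let

$$S=\sum_k|k||\hat x_k|^2,\qquad U=\sum_k|k||\hat u_k|^2,\qquad \lambda_k=|k|+ik\operatorname{sign}\beta_A.$$

The sums below are real, since their terms at $\pm k$ are conjugate. By (4),

$$\sum_k|k|\,\overline{\hat x_k}\,\hat g_k=\frac1{2\pi}\int_{\mathbb R}\langle D_\theta x\,D_\theta g\rangle\frac{d\theta}{\theta^2}\ge0.$$

Also $\sum_k ik\,\overline{\hat x_k}\,\hat g_k=\langle xg'\rangle=\langle f(h)h'\rangle-\langle xx'\rangle=0$. Using the first identity in (4) and Cauchy–Schwarz, we get

$$\sum_k\lambda_k(1-\hat w_k)|\hat x_k|^2\le\sum_k\lambda_k\overline{\hat x_k}\,\hat u_k\le\sqrt{2SU}.\tag{9}$$

Write $a=(|q|+q)/2$ with $q=\beta_AC'$. Here $|q|$ is even and $\hat q_k=i\beta_Ak|\hat x_k|^2$. Therefore

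$$2\sum_k\lambda_k\hat a_k|\hat x_k|^2=\sum_k|k||\hat x_k|^2\,\widehat{|q|}_k-|\beta_A|\sum_kk^2|\hat x_k|^4\le\|C'\|_2\|q\|_2-|\beta_A|\|C'\|_2^2=0.$$

The corresponding sum with $\hat b_k$ has modulus at most $\sqrt2\,S/100$, by (7). Thus (9) gives $(1-\sqrt2/100)S\le\sqrt{2SU}$, so $S\le3U$. This is the bound on $K(x)$.

Finally $\|C'\|_\infty\le S$. By (8), $G^{7/2}\le96\pi K(u)\le6^{7/2}K(u)$. ∎

## 5 Limit II: Peaks

We compare $C$ with the autocorrelation $R=y*\check y$ of the effective input $y=x-w*x=u-g$. They are related by

$$\beta_AR'=(\delta-w)*(\delta-\check w)*(a-\check a).\tag{10}$$

As $\rho\to1$, the filter in (10) may almost annihilate some functions. The next lemma shows that it cannot do so to the odd part of the weights themselves.

**Lemma 4.** *Let $a,b\ge0$ be integrable, with $a\check a=0$, $\langle a\rangle\ge1/2$ and $\langle b\rangle\le1/100$. If $w=a+b$ has mean at most one, then*

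$$\|(\delta-w)*(\delta-\check w)*(a-\check a)\|_1\ge\tfrac1{15}.$$

*Proof.* Put $Z=(\delta-w)*(\delta-\check w)$. Choose $\lambda>0$ so that $q=[a-\lambda]_+$ has mean $1/25$, and let

$$p=\min(a,\lambda),\qquad \zeta=(p-\check p)/\lambda,\qquad \nu=\|p\|_2^2/\lambda.$$

Then $a=p+q$, $|\zeta|\le1$ and $\|w-p\|_1\le1/20$. We test $Z*(a-\check a)$ against $\zeta$, treating $p$ and $q$ separately.

Since $p\check p=0$, the even and odd parts of $p$ have the same modulus. Hence

$$\sum_k(\operatorname{Re}\hat p_k)^2=\sum_k(\operatorname{Im}\hat p_k)^2=\lambda\nu/2.$$

If $|1-\hat w_k|<9/20$, then $|1-\hat p_k|<1/2$, which forces $(\operatorname{Im}\hat p_k)^2\le(\operatorname{Re}\hat p_k)^2/3$. These $k$ therefore carry at most a third of the second sum, and

$$\langle\zeta\cdot Z*(p-\check p)\rangle=\frac4\lambda\sum_k|1-\hat w_k|^2(\operatorname{Im}\hat p_k)^2\ge\frac43\Big(\frac9{20}\Big)^2\nu=0.27\,\nu.$$

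Both $p*p$ and $p*\check p$ take values in $[0,\lambda\nu]$, so $\|w*\zeta\|_\infty\le\nu+1/20$. The same bound holds for $\check w*\zeta$, because $\zeta$ is odd, and for $\check w*w*\zeta$. Also $\zeta=1$ where $q>0$, and $\zeta=-1$ where $\check q>0$. Thus

$$\langle\zeta\cdot Z*(q-\check q)\rangle=\langle(q-\check q)\cdot Z*\zeta\rangle\ge\frac2{25}\Big(1-\frac3{20}-3\nu\Big)=0.068-0.24\,\nu.$$

The two contributions add up to more than $1/15$. ∎

**Proof of Theorem 1(c).** We have $|\beta_A|V=2\langle a\rangle\le2$. So (7), (10) and Lemma 4 give

$$V\le30\|R'\|_1.\tag{11}$$

To pass from $y$ to $u$ we use an $L^1$ contraction argument in the manner of Brezis and Strauss [8]. By (4), $|D_\theta h|=|D_\theta x|+|D_\theta g|$. Hence

$$\|D_\theta x\|_1+\|D_\theta g\|_1\le\|D_\theta u\|_1+\rho\|D_\theta x\|_1.$$

It follows that $\|D_\theta g\|_1\le\|D_\theta u\|_1$ and $\|D_\theta y\|_1\le2\|D_\theta u\|_1$.

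Let $Q_\theta$ be the autocorrelation of $D_\theta y$, so that $\|Q_\theta\|_1\le\|D_\theta y\|_1^2$. The Frullani integral $\int_0^\infty(2\sin k\theta-\sin2k\theta)\,\theta^{-2}d\theta=2k\log2$ shows, on comparing Fourier coefficients, that

$$R'=\frac1{4\log2}\int_0^\infty\big[Q_\theta(\cdot+\theta)-Q_\theta(\cdot-\theta)\big]\frac{d\theta}{\theta^2}.$$

Therefore

$$\|R'\|_1\le\frac2{\log2}\int_0^\infty\|D_\theta u\|_1^2\,\frac{d\theta}{\theta^2}.\tag{12}$$

Let $u_\pm$ be the positive and negative parts of $u-\langle u\rangle$, with decreasing rearrangements $u_\pm^*$ on $(0,\infty)$. Each superlevel set $X$ of $u_\pm$ is a union of at most $m$ arcs. So $\|D_\theta1_X\|_1\le2\min(r,|X|)$, where $r=m\theta/2\pi$. Integrating over the levels gives

$$\|D_\theta u\|_1\le2\int_0^r(u_+^*+u_-^*).$$

Hardy's inequality $\int_0^\infty(\int_0^rF)^2r^{-2}dr\le4\int_0^\infty F^2$ [9] now bounds the integral in (12) by $(16m/\pi)\operatorname{Var}u$. Thus $\|R'\|_1\le15m\operatorname{Var}u$. With (8) and (11), this yields $G^3\le1800\pi m\le18^3m$. ∎

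## 6 Solution I: A Slow Wave with a Fast Burst

We now prove Theorem 2. The stimulus is a slow wave plus a burst of duration about $1/L$ and very high frequency. The burst dominates $M'$, so it decides the weights. After rectification these form a comb with its teeth spread evenly on both sides of zero, over a width of about $1/L$. To the slow wave the comb looks like a symmetric local kernel, which amplifies it by a factor of order $L^2$. We spread the burst over many carrier frequencies, so that the weights barely alter the burst itself.

In this section $\lesssim$ hides absolute constants, and $O_N$ hides constants that depend on $N$ and on $\sigma=\kappa_S/\kappa_A$. We choose small absolute constants $\eta_0\le1/4$ and $\eta<\eta_0$, and then large integers $N$, $A$ and $L$, in this order. Put

$$\Omega=AL^7,\qquad \xi=L/\Omega,\qquad H(t)=L(1+L|t|)^{-4}\quad(|t|\le\pi).$$

We have $\langle H\rangle\lesssim1$ and $H*H\lesssim H$.

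### The stimulus

Take one of the two envelopes

$$\phi(t)=\sqrt L\,(1+\cos Lt)\,1_{|t|\le\pi/L},\qquad \phi(t)=\sqrt L\left(\frac{\sin(Lt/2)}{L\sin(t/2)}\right)^4.$$

Each is even and continuously differentiable. Each satisfies $0\le\phi\lesssim L^{-1/2}H$ and $|\phi'|\lesssim L^{1/2}H$, and $\phi\gtrsim\sqrt L$ on $|t|\le2/L$. The stimulus will be a positive multiple of

$$v(t)=2+\cos t+\phi(t)\Big(2+\sum_{j=1}^N3^{-j/2}\cos(3^j\Omega t)\Big).$$

Since $1\le v\le3+4\phi$, we have $\|v\|_2\lesssim1$. Also $|\hat v_1-\tfrac12|\lesssim L^{-1/2}$.

With the second envelope, $v$ contains at most $4(N+1)L$ sinusoids and has bandwidth at most $3^NAL^7+2L$.

With the first, $v=\cos t+Q(Lt)$ on $|t|<\pi/L$, where $Q$ is a trigonometric polynomial of degree $d_0=3^NAL^6+1$. So $v'''+v'$ has at most $2d_0$ zeros there. Apply Rolle's theorem twice to

$$\big(\cos^2t\,(v'/\cos t)'\big)'=(v'''+v')\cos t.$$

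This shows that $v'$ has at most $2d_0+2$ zeros there. Elsewhere $v=2+\cos t$, so $v$ has at most $d_0+3$ peaks. From now on the two envelopes are treated together.

### The learning signal at zero weights

Let $P(t)=N^{-1/2}\sum_{j=1}^N\sin(3^jt)$. Then $P(t-\pi)=-P(t)$ and $\|P\|_2^2=1/2$. Four signed powers of three sum to zero only if they cancel in pairs or one is the sum of three equal ones. Hence $\|P\|_4\lesssim1$, and Hölder's inequality gives $\|P\|_1\gtrsim1$.

The autocorrelation $M_v=v*v$ satisfies

$$\sigma M_v+M_v'=-\tfrac12\sqrt N\,\Omega\,(\phi*\phi)(\theta)\,P(\Omega\theta)+O_N(1+H(\theta)).\tag{13}$$

To check this, expand the burst in the functions $\phi_\omega=\phi e^{i\omega t}$, with $\omega\in\{0,\pm3^j\Omega\}$.

- The terms containing $2+\cos t$ are bounded, and so are their derivatives.
- All the other terms satisfy $|\phi_\omega*\phi_{\omega'}|\le\phi*\phi\lesssim H/L$.
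- The derivative of $\phi_\omega*\phi_\omega$ is $i\omega e^{i\omega\theta}(\phi*\phi)+O(H)$. These terms give the main term of (13).
- For $\omega\ne\omega'$, one integration by parts gives $|(\phi_\omega*\phi_{\omega'})'|\le(1+2|\omega'|/|\omega-\omega'|)\,(|\phi'|*\phi)\lesssim H$.

Let $\Lambda$ be the mean of the positive part of the main term. Since $\phi*\phi\gtrsim1$ on $|\theta|\le1/L$, we have $\Lambda\asymp\sqrt N\,AL^6$. Let $J$ be the left side of (13) divided by $\Lambda$, and let $J_0$ be the main term divided by $\Lambda$. Then

$$J_0=-\Phi(\theta)P(\Omega\theta),\qquad 0\le\Phi\lesssim H,\qquad |\Phi'|\lesssim LH.$$

The comb is $\mu=[J_0]_+$, and $\langle\mu\rangle=1$.

Let $\chi=(\delta-\delta_{\pi/\Omega})/2$. A shift by $\pi/\Omega$ reverses the sign of $J_0$ and preserves $|J_0|$, up to errors $O_N(\xi H)$. Thus each of the functions

$$J-J_0,\qquad(\delta-\chi)*J,\qquad\chi*\mu-\tfrac12J_0,\qquad\chi*\check\mu+\tfrac12J_0\tag{14}$$

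is $O_N(\xi(1+H))$ pointwise.

### The effect of feedback

We use weighted amalgam norms [10]. Divide the circle into equal arcs $I_j$ centred at $2\pi j/L$, with $-L/2<j\le L/2$. For $d=0,2$, set

$$\|F\|_{(d)}=L^{-1/2}\sum_j(1+|j|)^d\,\|F1_{I_j}\|_2.$$

For fixed $L$ these norms are equivalent to $\|\cdot\|_2$. They satisfy

$$\|F\|_1\le\|F\|_{(0)}\le\|F\|_{(2)}\le L^2\|F\|_{(0)}.$$

We have $\|1\|_{(0)}=1$ and $\|H\|_{(2)}\lesssim1$, so the functions in (14) have $(0)$-norm $O_N(\xi)$. Each arc contains a whole number of periods of $P(\Omega\theta)$, so $\|J_0\|_{(2)}\lesssim1$.

A convolution of pieces supported on $I_i$ and $I_j$ is supported on $I_{i+j}$ and its two neighbours. Parseval's identity, applied to each pair of pieces, gives

$$\|F*Y\|_{(d)}\le9\Big(\sum_j(1+|j|)^d\sup_k\big|\widehat{F1_{I_j}}(k)\big|\Big)\|Y\|_{(d)}.\tag{15}$$

The bracket is at most $\|F\|_{(d)}$, and for $d=0$ it is at most $\|F\|_1$.

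For $F=J_0$ the bracket is $\lesssim N^{-1/2}$. Indeed, each of the $2N$ carrier frequencies has a coefficient of size $N^{-1/2}$, and at most one lies within $\Omega$ of $k$. That one contributes $\lesssim N^{-1/2}(1+|j|)^{-4}$. For each of the others, integration by parts gains a factor $\xi$, and $N\xi\le1$.

Call $w\ge0$ *admissible* if, for some $z\ge0$,

$$\|w-z\mu\|_{(2)}\le\eta_0z,\qquad \rho\le1-\tfrac14L^{-2}.\tag{16}$$

This implies $z\le2$ and $\|w\|_{(2)}\lesssim1$. Put

$$T_w=\delta+w+w*w+\cdots,\qquad J[w]=T_w*T_{\check w}*J.$$

Thus $J[w]$ is the normalized learning signal of the linear response $T_w*v$.

**Lemma 5.** *For admissible $w$ and $\tilde w$,*

$$\|J[w]-J_0\|_{(2)}\le\eta,\qquad \|J[w]-J[\tilde w]\|_{(0)}\le\eta\,\|w-\tilde w\|_{(0)}.$$

*Proof.* Write

$$\chi*w=\tfrac z2J_0+z(\chi*\mu-\tfrac12J_0)+\chi*(w-z\mu).$$

The shift by $\pi/\Omega$ is bounded in both norms by an absolute constant. By (14) and (15), convolution with $\chi*w$ therefore has operator norm $\lesssim N^{-1/2}+O_N(L^2\xi)+\eta_0$ in both norms. We choose the constants so that this is at most $1/2$. The same holds for $\check w$.

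The function $Y=T_w*F$ satisfies

$$Y=F+\chi*w*Y+w*T_w*(\delta-\chi)*F.$$

Since $T_w$ has mass at most $4L^2$, it follows that

$$\|Y\|_{(d)}\lesssim\|F\|_{(d)}+L^{2+d}\|(\delta-\chi)*F\|_{(0)},\qquad \|(\delta-\chi)*Y\|_{(0)}\lesssim L^2\|(\delta-\chi)*F\|_{(0)}.$$

Let $T_1,\dots,T_r$, with $r\le3$, be such resolvents for admissible weights or their reflections. Iterating gives

$$\|T_1*\cdots*T_r*F\|_{(d)}\lesssim\|F\|_{(d)}+L^{2r+d}\|(\delta-\chi)*F\|_{(0)}.$$

Take $F=q*J$ and $2r+d=6$. Since $L^6\xi=1/A$, we obtain

$$\|T_1*\cdots*T_r*q*J\|_{(d)}\lesssim\big(N^{-1/2}+O_N(1/A)\big)\|q\|_{(d)}.\tag{17}$$

For the first claim, use (14) and apply (17) with $r=d=2$ to

$$J[w]-J=T_w*T_{\check w}*(w+\check w-w*\check w)*J.$$

For the second, use $T_w-T_{\tilde w}=T_w*T_{\tilde w}*(w-\tilde w)$. This writes $J[w]-J[\tilde w]$ as two terms of the form (17) with $r=3$ and $d=0$, where $q$ is $w-\tilde w$ or its reflection. Choosing $N$ and then $A$ large completes the proof. ∎

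### Convergence of learning

Set $u=\alpha v$, with $\alpha=\gamma_0\langle v\rangle L^2/(\kappa_A\Lambda)$. If $\rho\le1-L^{-2}/8$, then

$$0<\alpha T_w*v\lesssim(\gamma_0/\kappa_A)L^{-3/2}.$$

For large $L$ this function takes values in $[0,h_0]$, so it is the solution $x$ of (1). After a constant rescaling of time, (3) becomes the clipped equation

$$\partial_sw=-\Gamma w+J[w],\qquad \Gamma=\frac{L^{-2}}{1-\rho}.\tag{18}$$

Clipping never increases the distance between two solutions. So two clipped solutions with the same $\Gamma(s)$ and with drives $F_1,F_2$ satisfy, at each $\theta$,

$$\partial_s|w_1-w_2|\le-\Gamma|w_1-w_2|+|F_1-F_2|.$$

The right side of (18) is locally Lipschitz in $w\in L^2$ while $\rho<1$. Picard iteration with this comparison gives a unique local solution.

Start from admissible weights and a corresponding $z$, for instance $w=0$ and $z=0$. Let $z$ evolve by $z'=-\Gamma z+1$. For a fixed function $F$, the profile $z[F]_+$ solves the clipped equation with drive $F$. Hence, in either norm, $\Delta=\|w-z[F]_+\|$ satisfies the integrated form of

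$$\Delta'\le-\Gamma\Delta+\|J[w]-F\|.\tag{19}$$

*The weights stay admissible.* Suppose that (16) holds at some time. By Lemma 5 and continuity, $\|J[w]-J_0\|_{(2)}\le\eta_0$ on a short interval afterwards. On that interval, (19) with $F=J_0$ preserves $\Delta\le\eta_0z$. Also $\rho'\le-\Gamma\rho+1+\eta_0$, which is negative when $\rho\ge1-L^{-2}/4$. So (16) persists, and the solution exists for all time.

*There is an equilibrium.* For $\nu\ge0$ with $\|\nu-\mu\|_{(2)}\le\eta_0$, put

$$z(\nu)=\frac1{\langle\nu\rangle+L^{-2}}\in[\tfrac12,2].$$

The weights $z(\nu)\nu$ have $1-\rho=L^{-2}z(\nu)$. They are therefore admissible, with $\Gamma=1/z(\nu)$. By Lemma 5, the map $\nu\mapsto[J[z(\nu)\nu]]_+$ preserves this closed set of profiles and has Lipschitz constant $\lesssim\eta$ in the $(0)$-norm. For small $\eta$ it has a fixed point $\nu_*$.

With $z_*=z(\nu_*)$, the profile $w_*=z_*\nu_*$ is an equilibrium of (18). It satisfies both inequalities in (16) strictly, so all nearby nonnegative profiles are admissible.

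*Every admissible trajectory converges to it.* Let $D=\limsup_{s\to\infty}\|w-w_*\|_{(0)}$, which is finite. Use (19) with $F=J[w_*]$. Since $\Gamma\ge L^{-2}$ and $z\le2$, Lemma 5 gives

$$\limsup\|w-z\nu_*\|_{(0)}\le2\eta D.$$

The equation for $z$ can be written

$$(1-\rho)\,z'=1-z/z_*-\langle w-z\nu_*\rangle.$$

Since $0<1-\rho\le1$, it follows that $\limsup|z-z_*|\le4\eta D$. Hence $D\le(2+4\|\nu_*\|_{(0)})\eta D$. For small $\eta$ this forces $D=0$.

### The gain

Since $1-\cos\theta\lesssim L^{-2}(1+|j|)^2$ on $I_j$,

$$1-\operatorname{Re}\hat w_{*,1}=1-\langle w_*\rangle+\langle w_*(1-\cos\theta)\rangle\lesssim L^{-2}.$$

Let $y=T_{w_*}*v$, which is positive and has $\langle y\rangle\lesssim L^2$, and let $M_y=y*\check y$. Then $w_*=(z_*/\Lambda)[\sigma M_y+M_y']_+$. Dropping $\sigma M_y$ changes the positive part by at most $\sigma\langle y\rangle^2$ in $L^1$. The odd part of $[M_y']_+$ is $M_y'/2$, whose first Fourier coefficient is $i|\hat y_1|^2/2$. As $|\hat y_1|\le\langle y\rangle$, we get

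$$|\operatorname{Im}\hat w_{*,1}|\lesssim(1+\sigma)L^4/\Lambda\lesssim(1+\sigma)L^{-2}.$$

Consequently

$$G\ge\frac{|\hat v_1|}{|1-\hat w_{*,1}|\,\|v\|_2}\gtrsim\frac{L^2}{1+\sigma}.$$

This proves Theorem 2. ∎

## 7 Solution II: One-Sided Weights and a 1/f Spectrum

The comb of Section 6 has synapses on both sides of each neuron. When they lie on one side only, the real and imaginary parts of $\hat w$ are tied together by a sum rule, as for a causal filter. This gives Theorem 3.

**The bound.** If $w=0$ then $G=1$. Otherwise, after reflecting time if necessary, assume that $w$ is supported in $[0,\pi]$. Write $\hat w_k=A_k-iB_k$. The odd part of $w$ is $\beta_AM'/2$, and $B_1>0$. So $B_k/k$ is a fixed positive multiple of $|\hat x_k|^2$. With all sums over $k\ne0$,

$$G^{-2}=\frac{\sum\big((1-A_k)^2+B_k^2\big)B_k/k}{\sum B_k/k}.\tag{20}$$

Put $\tau=1-\rho$. Since $G\le1/\tau$, we may assume that $3\tau^2\le1$.

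Regard $w$ as a measure on the real line, with mass $\rho$ and first moment $\ell$. The series $\sum\sin(k\theta)/k$ converges boundedly. It equals $\pi-\theta$ on $(0,2\pi)$ and is at least $\pi-\theta$ for all $\theta>0$. In particular $\sum B_k/k=\pi\rho-\ell$.

Now take imaginary parts in $(1-\hat w_k)^3$. The measures $w$ and $w*w$ are supported in $[0,2\pi]$, and $w*w*w$ is positive. Therefore

$$\begin{aligned}\sum\frac{3(1-A_k)^2B_k-B_k^3}{k}&\ge\int(\pi-\theta)\,d(3w-3\,w*w+w*w*w)\\&=\pi(1-\tau^3)-3\tau^2\ell\ \ge\ \pi\rho-\ell.\end{aligned}$$

Substituting in (20) gives

$$G^{-2}\ge\frac13+\frac43\,\frac{\sum B_k^3/k}{\sum B_k/k}>\frac13.$$

**Sharpness.** To make the last fraction small, we spread the power evenly over many octaves. Let $r\uparrow1$ and $\Theta=-\log(1-r)$, and take $\hat x_k=(r^{|k|}/|k|)^{1/2}$ for $k\ne0$. The autocovariance is

$$C(\theta)=-\log(1-2r\cos\theta+r^2),$$

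which decreases on $(0,\pi)$. Choose $\beta_A>0$ so that $w=[\beta_AC']_+$ has mass $r$, and set $u=x-w*x$. After scaling $x$ and $u$, adjusting $\beta_A$ and adding constants, this is a solution in any given interval where $f$ has slope one.

We have $C(0)=2\Theta$ and $C(\pi)=O(1)$. Uniformly in $r$, $|C'|\lesssim\theta^{-1}$ and $|C''|\lesssim\theta^{-2}$ on $(0,\pi)$. Splitting the integral at $1/k$ and integrating the outer part by parts gives

$$-\int_0^\pi C'(\theta)e^{ik\theta}\,d\theta=C(0)-C(1/k)+O(1).$$

For $1\le k\le e^\Theta$ we have $C(1/k)=2\log k+O(1)$. Hence

$$1-\hat w_k=\frac{\log k}{\Theta}+O(1/\Theta).$$

The higher frequencies carry only $O(1)$ of the total variance $2\Theta$, and they satisfy $|1-\hat w_k|\le2$. Since $r^k/k=1/k+O(1-r)$,

$$G^{-2}=\frac1\Theta\sum_{1\le k\le e^\Theta}\frac1k\Big(\frac{\log k}\Theta\Big)^2+O(1/\Theta)\longrightarrow\frac13.$$

This proves Theorem 3. ∎

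## 8 Discussion

The mechanism proposed in [1] can produce arbitrarily large gains in one fixed network, and learning finds the required weights on its own. The stimulus must, however, be elaborate. Under the hypotheses of Theorem 1, a gain $G$ needs at least of order $G^3$ peaks per period and a mean frequency of order $G^{7/2}$. No choice of learning rate or homeostasis avoids this. A large gain also distorts the stimulus, because the mean frequency of the response is lower by a factor of at least $G^2/3$.

The sign constraint is essential to the construction. Without the positive part, an antisymmetric rule makes $\hat w_k$ purely imaginary, and a linear network then has $G\le1$. Rectification adds the even kernel $|\beta_AC'|/2$, which supplies all of the amplification when $\beta_S=0$.

These results concern the rate equations of [1], in which the STDP window is short compared with every time scale of the stimulus. For a fixed biological window, the stimuli of Section 6 would need very long periods. Convergence is proved for weights that depend only on the phase difference, which is the symmetry assumed in [1]. The constants in Theorem 1 have not been optimized. We have not treated rules with $\beta_S<0$, or networks with $\rho\ge1$ that are held stable by saturation.

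## References

[1] P. Vilimelis Aceituno. Resonances induced by Spiking Time Dependent Plasticity. arXiv:2006.08537, 2020.

[2] S. Scarpetta, Z. Li and J. Hertz. Hebbian imprinting and retrieval in oscillatory neural networks. *Neural Computation* 14, 2002. arXiv:cond-mat/0111034.

[3] R. R. Kerr, A. N. Burkitt, D. A. Thomas, M. Gilson and D. B. Grayden. Delay selection by spike-timing-dependent plasticity in recurrent networks of spiking neurons receiving oscillatory inputs. *PLoS Computational Biology* 9, 2013.

[4] G. Reich, M. Cook, K. Obermayer and P. Vilimelis Aceituno. Forward and reverse delay-driven hippocampal replay without symmetric plasticity. arXiv:2608.21814, 2026.

[5] X. Xie and H. S. Seung. Spike-based learning rules and stabilization of persistent neural activity. *Advances in Neural Information Processing Systems* 12, 2000.

[6] M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Mathematische Zeitschrift* 66, 1956. For the statement and its history, see T. Tao, An inverse theorem for an inequality of Kneser, arXiv:1711.04337.

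[7] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 1977.

[8] H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *Journal of the Mathematical Society of Japan* 25, 1973.

[9] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, Theorem 327. Cambridge University Press, 1934.

[10] J. J. F. Fournier and J. Stewart. Amalgams of $L^p$ and $\ell^q$. *Bulletin of the American Mathematical Society* 13, 1985.
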